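# Upper and lower bounds on the best possible learning curve for Gaussian processes with scale-mixture covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest number of training points with which a Gaussian process can reach a given generalisation error on the unit cube. The covariance function may be any mixture of squared exponentials, a class which contains the Modified Bessel (Matérn) functions. We derive a non-asymptotic lower bound on the error which holds for every design, every dimension $d$ and every noise level, including zero. It shows that the spectral mass above a frequency acts on that frequency as noise, wherever the data are placed.

In the limit of short lengthscale, the bound determines the optimal sample size up to an absolute constant. In the same limit, the ratio of the optimal sample size to that of independent uniform inputs tends to one as $d\to\infty$. This convergence is uniform over the class and the noise level, provided that the target error is $e^{-o(d)}$. For noise-free Matérn processes of smoothness $\nu\ll d$ and small errors, optimally placed function values must be about $d/(2\nu)$ times as numerous as optimal linear measurements.

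**Keywords:** Gaussian processes, Generalisation error, Optimal design, Bounds

## 1 Introduction

How many examples does a learning system need in order to reach a prescribed accuracy? When the inputs can be chosen, as in computer experiments and active learning, one also wants to know how many of them a good choice would save. Both questions have a precise meaning when the target function is drawn from a Gaussian process (GP).

Williams and Vivarelli (2000) gave non-asymptotic bounds on the learning curve of one-dimensional GPs with random inputs, and left the extension of their upper bounds to higher dimensions open. They also doubted that Plaskota's (1996) lower bound could be tight, because it allows the learner to observe projections onto eigenfunctions in place of function values.

Much is now known about rates of convergence. Function values attain the same rates as general linear measurements under weak assumptions; see Ritter (2000), Krieg (2019), Dolbeault et al. (2023) and the survey of Krieg and Ullrich (2026). Such results allow a constant factor in the error, and this leaves the sample size largely undetermined. For a noise-free Matérn process of smoothness $\nu$ the error decays as $n^{-2\nu/d}$, so a factor of two in the error is a factor of $2^{d/(2\nu)}$ in $n$.

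Here we keep the target error $\varepsilon$ fixed and bound the sample size. Let $n_{\rm opt}$, $n_{\rm ran}$ and $n_{\rm lin}$ be the numbers of optimally placed inputs, independent uniform inputs and noise-free linear measurements that are needed. Let $n_*$ be the number predicted by the self-consistent approximation of Sollich (1999), computed from the spectral density. For mixtures of squared exponentials with unit variance and lengthscale $\lambda$, and with test points uniform on the unit cube, we prove the following.

1. For every $d$, $\lambda$, $\varepsilon$ and noise level, $n_{\rm opt}>n_*/100$. As $\lambda\to0$, $n_{\rm opt}\le(1+o(1))n_*$.
2. The factor $1/100$ improves to $1-o(1)$ when the spectral tail decays slowly. As a result, in the limit $\lambda\to0$, no design saves more than a fraction $O((\log(e/\varepsilon)/d)^{1/10})$ of the data used by random sampling. For Matérn processes the fraction is $O((\nu/d)^{1/5})$ at every $\varepsilon$.
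3. For noise-free Matérn processes with $\nu\le d/4$ and any fixed $\lambda$, every limit point of $n_{\rm opt}/n_{\rm lin}$ as $\varepsilon\to0$ equals $\frac d{2\nu}\left(1+O\left(\frac\nu d\log\frac d\nu\right)\right)$.

The lower bounds assume nothing about the separation or regularity of the inputs, or about the conditioning of the covariance matrix. The second result contrasts with the one-dimensional noise-free Ornstein–Uhlenbeck process, for which a grid asymptotically halves the sample size.

Sections 2 and 3 describe the model and the covariance functions, and Section 4 defines the sample sizes. Section 5 reviews earlier bounds and derives two upper bounds and the new lower bound. Section 6 compares them, and Section 7 lists the limitations. Two estimates are proved in the Appendices.

## 2 Gaussian processes

Let $y$ be a zero-mean stationary GP on $\mathbb R^d$ with covariance function $C_p$, where $C_p(0)=1$. A *design* $X$ is a finite list of points $x_j\in\mathbb R^d$, possibly with repetitions. At each point we observe $y(x_j)$ plus independent Gaussian noise of variance $\sigma^2\ge0$.

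Put $K_{ij}=C_p(x_i-x_j)+\sigma^2\delta_{ij}$ and $\mathbf k(x)_j=C_p(x_j-x)$. The posterior mean has weights $\mathbf a(x)=K^{+}\mathbf k(x)$, where $+$ denotes the pseudo-inverse. The posterior variance is

$$v_X(x)=1-2\mathbf a(x)^{\rm T}\mathbf k(x)+\mathbf a(x)^{\rm T}K\mathbf a(x).\tag{1}$$

No predictor has smaller mean squared error, and additional data cannot increase $v_X$.

The posterior variance does not involve the observed values. A strategy which chooses $n$ inputs sequentially therefore has a risk equal to an average of risks of fixed designs, so our lower bounds also cover active learning with a fixed budget.

Throughout, $c$ denotes a positive absolute constant whose value may change between occurrences.

## 3 Covariance functions

Let $\gamma_s$ be the density of $\mathcal N(0,s\mathbb I)$ on $\mathbb R^d$. We consider covariance functions

$$C_p(x)=\int S(\omega)e^{2\pi i\omega\cdot x}d\omega,\qquad S=\int\gamma_\tau\,\mu(d\tau),\tag{2}$$

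where $\mu$ is a probability measure on $(0,\infty)$. By the theorem of Schoenberg (1938), these are exactly the continuous radial correlation functions which vanish at infinity and are valid in every dimension.

The class contains the squared exponential and the Matérn functions, for which $S\propto(1+4\pi^2\lambda^2|\omega|^2)^{-\nu-d/2}$. The Modified Bessel function $\mathrm{MB}_k$ is the case $\nu=k-1/2$. In general, varying the lengthscale means taking $C_p(x)=C_1(x/\lambda)$ with $C_1$ fixed.

Equation 2 has a useful reading. If $B$ is a standard Brownian motion in $\mathbb R^d$ and $\tau\sim\mu$ is independent of it, then $S$ is the density of $B_\tau$.

We index frequencies by volume. If the ball of radius $r$ has volume $m$, let $\eta(m)$ be the value of $S$ on its boundary, and put

$$\Theta(m)=\int_m^\infty\eta(m')\,dm'.$$

The function $\eta$ is positive, continuous and decreasing, and $\Theta(0)=1$. They are continuous counterparts of the $m$-th eigenvalue and of the sum of the later eigenvalues.

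For $\varepsilon\in(0,1)$ write $\Theta_\varepsilon=\max(\Theta,\varepsilon)$. We call $h>0$ a *decay bound* if

$$m\,\eta(m)\le h\,\Theta_\varepsilon(m)\qquad\text{for all }m>0.\tag{3}$$

This condition does not depend on $\lambda$. For a Matérn function $m^{1+2\nu/d}\eta(m)$ is increasing, so $h=2\nu/d$ is a decay bound for every $\varepsilon$. Appendix B shows that for *every* function of the form (2) we may take

$$h=42\sqrt{\log(e/\varepsilon)/d}\qquad\text{if }\log(e/\varepsilon)\le d.\tag{4}$$

## 4 Learning curves and sample sizes

Let $Q=[0,1]^d$ and $\mathcal E(X)=\int_Qv_X(x)\,dx$. The generalisation error on noisy targets is $\sigma^2+\mathcal E(X)$. Let $\eta_1\ge\eta_2\ge\dots$ be the eigenvalues of $C_p$ on $Q$. For a target $\varepsilon\in(0,1)$ we define three sample sizes:

- $n_{\rm opt}$ is the least size of a design with $\mathcal E(X)\le\varepsilon$;
- $n_{\rm ran}$ is the least number of independent uniform points of $Q$ with $\mathbb E\,\mathcal E(X)\le\varepsilon$;
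- $n_{\rm lin}$ is the least $n$ with $\sum_{k>n}\eta_k\le\varepsilon$.

Clearly $n_{\rm opt}\le n_{\rm ran}$. To define the benchmark $n_*$, put

$$\phi(\eta,k)=\frac{\eta k}{\eta+k},\qquad\Phi(k)=\int_0^\infty\phi(\eta(m),k)\,dm.$$

The function $\Phi$ increases strictly and continuously from 0 to 1. Let $\kappa$ solve $\Phi(\kappa)=\varepsilon$, and set

$$V=\sigma^2+\varepsilon,\qquad n_*=V/\kappa.\tag{5}$$

Equivalently, $\varepsilon=\int\left(\eta^{-1}+n_*/(\sigma^2+\varepsilon)\right)^{-1}dm$. This is the "lower continuous" approximation of Sollich (1999) and Sollich and Halees (2002), with an integral in place of the sum over eigenvalues. Note that $n_*\propto\lambda^{-d}$.

We shall also use

$$L=\frac{\eta}{\eta+\kappa},\qquad D=\int L^2dm,\qquad b=\frac{\kappa D}{\varepsilon}.$$

Since $\kappa\int L=\varepsilon$, we have $b\le1$. Let $m_0\ge0$ be the length of the interval on which $\eta>\kappa$. Below $m_0$ we have $1/2\le L\le1$, and above it $\eta/2\le\kappa L\le\eta$. Hence

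$$m_0\le4D,\qquad\varepsilon-\kappa m_0\le\Theta(m_0)\le2\varepsilon.\tag{6}$$

If $h$ is a decay bound, then $m^h\Theta_\varepsilon(m)$ is non-decreasing, and $m\eta(m)\le2h\varepsilon$ for $m\ge m_0$. With $m_1=2h\varepsilon/\kappa$ it follows that

$$\Theta_\varepsilon(m)\le2\varepsilon\max(1,m_0/m)^h,\qquad m_0\le m_1,\qquad L(m)\le m_1/m.\tag{7}$$

## 5 Bounds on the learning curve

Micchelli and Wahba (1981) proved that $n_{\rm opt}\ge n_{\rm lin}$, and Plaskota (1996) refined this for noisy data. Opper and Vivarelli (1999) bounded the error for random inputs from below by $\sum_k\phi(\eta_k,\sigma^2/n)$, which vanishes with the noise. Formulae of the type (5) have been proved for random inputs in particular settings, for example by Nordio et al. (2008) for band-limited fields and by Misiakiewicz and Saeed (2024) under concentration assumptions on the eigenfunctions.

The closest precedent for our lower bound is the Schur product technique of Hinrichs et al. (2022) and Krieg and Vybíral (2023). They bound the worst-case error of every quadrature rule when the spectrum is a sum of convolution squares. This controls the zero frequency, which suffices to separate function values from linear measurements in the worst case. The Bayes error is a sum over frequencies. We therefore need a bound on every frequency shell, with no constant lost in the spectral tail.

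All the bounds below rest on three assumptions:

i. the covariance function has the form (2);

ii. the prior and the noise level are correctly specified;

iii. the test point is uniform on $Q$.

The upper bounds of Sections 5.1 and 5.2 adapt known constructions. The main new step is in Section 5.3.

### 5.1 The upper bound from determinantal designs

We use volume sampling, as in Belhadji et al. (2020) and Dereziński et al. (2020). Let $Z_j=\frac1{j!}\int_{Q^j}\det K$. Expanding in principal minors and applying Fredholm's formula gives

$$\sum_jZ_jz^j=e^{\sigma^2z}\prod_i(1+\eta_iz).$$

Fix $k>0$. Draw the size $j$ of the design with probability proportional to $Z_jk^{-j}$, and then draw its points with density proportional to $\det K$. The size $|X|$ is a sum of independent Poisson and Bernoulli variables. Its variance is thus at most its mean, which is

$$\mathbb E|X|=\frac{\sigma^2+\tilde\Phi(k)}k,\qquad\tilde\Phi(k)=\sum_i\phi(\eta_i,k).$$

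Adding a point $x$ multiplies $\det K$ by $\sigma^2+v_X(x)$. Therefore

$$\mathbb E[\sigma^2+\mathcal E(X)]=\frac{\sum_j(j+1)Z_{j+1}k^{-j}}{\sum_jZ_jk^{-j}}=k\,\mathbb E|X|,$$

that is, $\mathbb E\,\mathcal E(X)=\tilde\Phi(k)$. By Chebyshev's inequality, for any $\bar n>1$ with $\bar n\ge\mathbb E|X|$ there is a design with

$$|X|\le\bar n+\bar n^{2/3},\qquad\mathcal E(X)\le\frac{\tilde\Phi(k)}{1-\bar n^{-1/3}}.\tag{8}$$

For each $\xi\in Q$ the functions $e^{2\pi i(\xi+q)\cdot x}$, $q\in\mathbb Z^d$, form an orthonormal basis of $L^2(Q)$. In this basis the covariance operator has diagonal entries $(S*F)(\xi+q)$, where $F=|\hat1_Q|^2$ is a probability density.

Since $\phi(\cdot,k)$ is concave, $\tilde\Phi(k)$ is at most the sum of $\phi(\cdot,k)$ over these entries. We average over $\xi$ and use that $\phi(\cdot,k)$ is 1-Lipschitz, obtaining

$$\tilde\Phi(k)\le\Phi(k)+\|S*F-S\|_1.$$

The last term tends to zero with $\lambda$. Take $k=(1-\delta)\kappa$ in (8), so that $\Phi(k)<\varepsilon$ is independent of $\lambda$. Letting $\lambda\to0$ and then $\delta\to0$ gives

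$$\limsup_{\lambda\to0}n_{\rm opt}/n_*\le1.\tag{9}$$

### 5.2 The upper bound for random designs

Following Williams and Vivarelli, we bound the variance by using only the data near the test point. The local predictor repeatedly smooths its own residuals, as in the multilevel method of Krieg (2019). One step is analogous to the bound of Ferrari-Trecate et al. (1999), and the limit of many steps gives Sollich's "upper continuous" formula.

Rescale so that the lengthscale is 1 and the cube has side $1/\lambda$. Suppose that the current residual is stationary with spectral density $g$. Observe it, with noise, at the points $x'$ of an independent Poisson process of intensity $\rho$. Then subtract the sum of the observations weighted by $\psi(x-x')$, where $\psi$ is continuous with compact support. By Campbell's formula the new residual has spectral density

$$g\,|1-\rho\hat\psi|^2+\rho|\hat\psi|^2V_g,\qquad V_g=\sigma^2+\int g.\tag{10}$$

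The choice $\hat\psi=g/(V_g+\rho g)$ would increase $1/g$ by exactly $\rho/V_g$. We approximate this choice by multiplying $\psi$ by a wide product of triangular windows. This keeps $0\le\rho\hat\psi\le1$ and approximates $\hat\psi$ in $L^2$. Under that constraint, (10) is continuous from $(g,\hat\psi)\in L^1\times L^2$ to $L^1$. Any finite sequence of ideal steps can therefore be approximated by a predictor of finite range.

Start from $g=S$ and take $J$ steps, each increasing $1/g$ by $1/(J\kappa)$. The final error is $\Phi(\kappa)$. As $J\to\infty$ the total intensity tends to

$$n_U=\int_0^{1/\kappa}\left(\sigma^2+\int\frac{\eta\,dm}{1+u\eta}\right)du=\frac{\sigma^2}\kappa+\int\log\left(1+\frac\eta\kappa\right)dm.$$

Now place independent uniform points in the cube at a fixed density and let $\lambda\to0$. In any fixed window inside the cube they converge in total variation to a Poisson process. Test points near the boundary form a vanishing fraction of the cube, and $v_X\le1$. Applying the construction with a slightly smaller $\kappa$ gives $\limsup n_{\rm ran}/n_U\le1$, with $n_U\propto\lambda^{-d}$ expressed in the original units.

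It remains to compare $n_U$ with $n_*$. We have $n_U-n_*=\int\chi(\eta/\kappa)\,dm$, where $\chi(x)=\log(1+x)-x/(1+x)$ is increasing and at most $\min(\log(1+x),x^2/2)$. If $h\le1$, then (3) and (7) give $\eta/\kappa\le\max(m_1/m,m_1^2/m^2)$. Thus

$$n_U-n_*\le m_1\left(\int_0^1\log(1+u^{-2})\,du+\frac12\right)\le3m_1\le6hn_*.$$

For every decay bound $h\le1$ we conclude that

$$\limsup_{\lambda\to0}n_{\rm ran}/n_*\le1+6h.\tag{11}$$

### 5.3 The lower bound for arbitrary designs

Fix a non-empty design $X$ with at most $n$ points, where $n$ need not be an integer. Write $\mathbf u_\omega=(e^{2\pi i\omega\cdot x_j})_j$. For an integrable $f\ge0$ define

$$Y_f(\omega)=\inf_{\mathbf z^*\mathbf u_0=1}\ \sum_{q\in\mathbb Z^d}f(\omega+q)\,|\mathbf z^*\mathbf u_q|^2.$$

The term $q=0$ shows that $Y_f\ge f$. The sum is linear in $f$ and the constraint does not involve $\omega$. Hence $Y_f$ is superadditive under sums and integrals of functions $f$, and it commutes with translations. In particular

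$$Y_{f*\gamma_s}\ge Y_f*\gamma_s.\tag{12}$$

**Counting dimensions.** Let $G_f(\omega)=\sum_qf(\omega+q)\mathbf u_{\omega+q}\mathbf u_{\omega+q}^*$. This matrix is $\mathbb Z^d$-periodic and finite almost everywhere. Multiplying the coordinates of $\mathbf z$ by those of $\mathbf u_\omega$ gives

$$Y_f(\omega)=\inf\{\mathbf z^*G_f(\omega)\mathbf z:\ \mathbf z^*\mathbf u_\omega=1\}.$$

If $f>0$, then $\mathbf u_\omega$ lies in the range of $G_f(\omega)$, and $1/Y_f(\omega)=\mathbf u_\omega^*G_f(\omega)^+\mathbf u_\omega$. The sum of $f/Y_f$ over $\xi+\mathbb Z^d$ is then the rank of $G_f(\xi)$. Integrating over $\xi\in Q$ yields

$$\int_{\mathbb R^d}\frac f{Y_f}\,d\omega\le n.\tag{13}$$

**Separating the frequencies.** Put $\mathbf z(\omega)=\int_Q\mathbf a(x)e^{2\pi i\omega\cdot x}dx$. We have

$$\mathbf k(x)=\int S(\omega)e^{-2\pi i\omega\cdot x}\mathbf u_\omega\,d\omega,\qquad K=\int_Q\left(\sigma^2\mathbb I+G_S(\xi)\right)d\xi.$$

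Insert these in (1) and integrate over $Q$. For each $\xi$, apply Parseval's identity in the basis of Section 5.1. The result is

$$\mathcal E(X)=\int_{\mathbb R^d}\left[S-2S\,\mathrm{Re}(\mathbf z^*\mathbf u_\omega)+\mathbf z^*(\sigma^2\mathbb I+G_S)\mathbf z\right]d\omega.$$

Since $|\mathbf u_\omega|^2\le n$, the quadratic term is at least $|\mathbf z^*\mathbf u_\omega|^2(\sigma^2/n+Y_S)$. The integrand is therefore at least $S-S^2/(\sigma^2/n+Y_S)$.

Let $U_r$ be the uniform distribution on the sphere of radius $r$ enclosing volume $m$, and put

$$L_X(m)=\int\frac{S}{\sigma^2/n+Y_S}\,dU_r.$$

We have shown that

$$\mathcal E(X)\ge\int\eta\,(1-L_X)\,dm,\qquad0\le L_X\le\min\left(1,\frac{n\eta}{\sigma^2}\right),\qquad\int L_X\,dm\le n.\tag{14}$$

**A sphere and its diffusion.** Let $f_s=U_r*\gamma_s$, and let $p_s$ be the value of $f_s$ on the sphere itself. Split the diffusion into two halves, so that $f_s=f_{s/2}*\gamma_{s/2}$. We use (12) and Jensen's inequality, then the symmetry of $\gamma_{s/2}$, and finally (13):

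$$\int\frac{dU_r}{Y_{f_s}}\le\int\left(\frac1{Y_{f_{s/2}}}*\gamma_{s/2}\right)dU_r=\int\frac{f_{s/2}}{Y_{f_{s/2}}}\,d\omega\le n.\tag{15}$$

So the harmonic mean of $Y_{f_s}$ on the sphere is at least $1/n$, which is the contribution of white noise of unit variance. The case $r=0$ is the counterpart of the convolution-square inequality of Hinrichs et al. (2022).

**Decomposing the spectrum.** Let $T$ be the first time at which $|B|=r$, and define a measure on $(0,\infty)$ by $w_m(ds)=\mathbb P(\tau-T\in ds)$. By rotation invariance $B_T$ has law $U_r$ and is independent of $T$. The strong Markov property then shows that $\int f_s\,w_m(ds)$ is the density of $B_\tau$ on the event $T<\tau$. This event contains $\{|B_\tau|>r\}$, so

$$\int f_s\,w_m(ds)\le S,\qquad w_m((0,\infty))\ge\Theta(m).\tag{16}$$

The first inequality holds at every $\omega\ne0$, because its left side is lower semicontinuous and $S$ is continuous there.

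Take $r$ such that the sphere avoids $\mathbb Z^d$. Let $w'$ be the restriction of $w_m$ to $\{s:np_s<1\}$. On the sphere, superadditivity and $Y_f\ge f$ give

$$Y_S\ge\int Y_{f_s}\,w'(ds)+\left(\eta(m)-\int p_s\,w'(ds)\right).$$

The harmonic mean of a function $Y\ge0$ equals $\inf\{\int g^2Y\,dU_r:\int g\,dU_r=1\}$, so it is also superadditive. By (15), the harmonic mean of $\sigma^2/n+Y_S$ is at least $\eta(m)+\kappa_n(m)$, where

$$\kappa_n(m)=\frac1n\left[\sigma^2+\int(1-np_s)_+\,w_m(ds)\right].\tag{17}$$

Together with (14), this proves the lower bound.

**Theorem 1.** *Under assumptions i–iii, for every $d\ge1$, every $\sigma^2\ge0$ and every non-empty design with at most $n$ points, $L_X\le\eta/(\eta+\kappa_n)$ almost everywhere, and*

$$\mathcal E(X)\ge\int_0^\infty\frac{\eta(m)\,\kappa_n(m)}{\eta(m)+\kappa_n(m)}\,dm.$$

Without the integral in (17) this is the Opper–Vivarelli formula in continuous form. The integral survives at zero noise. By (16),

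$$n\kappa_n\ge\sigma^2+\Theta-\Delta,\qquad\Delta(m):=\int\min(1,np_s)\,w_m(ds)\le n\eta(m).\tag{18}$$

In particular, every design satisfies the explicit inequality

$$\mathcal E(X)\ge\int\eta\left(1-\frac{n\eta}{\sigma^2+\Theta}\right)_+dm.$$

## 6 Results

We now compare Theorem 1 with the upper bounds. Assumptions i–iii remain in force.

### 6.1 The optimal sample size up to a constant

Let $n=n_*/100$, so that $V=100n\kappa$. We show that every design with at most $n$ points has error above $\varepsilon$. This is clear for the empty design.

Suppose first that $D>2n$. Since $\eta$ decreases, (14) gives $\mathcal E(X)\ge\Theta(n)$. Moreover $\eta-\kappa L=\eta L\ge\kappa L^2$, so

$$\Theta(n)-\varepsilon=\int_n^\infty\eta L-\kappa\int_0^nL\ge\kappa(D-n)-\kappa n>0.$$

Suppose now that $D\le2n$, so that $m_0\le8n$ by (6). Define $M$ by $\int_{m_0}^M\eta=V/2$, with $M=\infty$ if there is no solution. We claim that $\kappa_n\ge20\kappa$ on $(m_0/8,M)$.

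For $m_0\le m<M$, Equations 6 and 18 give

$$n\kappa_n\ge V/2-\kappa m_0-n\kappa\ge41n\kappa.$$

For $m<m_0$, let $r_0$ be the radius corresponding to $m_0$, and keep only the components of (2) with $\tau\ge r_0^2/(2d)$. This can only reduce $w_m$, and (18) applies to the retained part. Each Gaussian component has $-d\log\gamma_\tau/d\log m=r^2/(d\tau)$. The retained density is therefore at most $\kappa(m_0/m)^2$ below $m_0$, and the discarded mass above $m_0$ is at most $\kappa m_0$. For $m\ge m_0/8$ we obtain

$$n\kappa_n\ge V-2\kappa m_0-64n\kappa\ge20n\kappa,$$

which proves the claim.

By (14), $\mathcal E(X)-\varepsilon\ge\int\eta(L-L_X)$. The integrand is at least $-\kappa$ everywhere. On $(m_0/8,M)$ it is at least $\frac{19}{20}\kappa L^2$, by Theorem 1.

Since $L\ge1/2$ below $m_0$, the integral over $(0,m_0)$ is at least $\kappa m_0\left(\frac{19}{20}\cdot\frac7{32}-\frac18\right)\ge0$. If $M$ is finite, the integral over $(M,\infty)$ is at least $-n\eta(M)$, and

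$$n\eta(M)\le\frac{2n}V\int_{m_0}^M\eta^2\le\frac{8\kappa}{100}\int_{m_0}^ML^2.$$

The total is strictly positive. With (9), we have proved the following.

**Theorem 2.** *For every covariance function of the form (2), every $d$, $\sigma^2\ge0$ and $\varepsilon\in(0,1)$,*

$$n_{\rm opt}>\frac{n_*}{100}\quad\text{for all }\lambda,\qquad\limsup_{\lambda\to0}\frac{n_{\rm opt}}{n_*}\le1.$$

### 6.2 The sharp constant for slowly decaying spectra

Let $h\le1/24$ be a decay bound, and put

$$\delta_0=\min\left\{h^{1/5},\ h\log(e/b)\right\}\ge h.$$

Take $0<\delta\le1/2$, $n=(1-\delta)n_*$ and $\kappa'=V/n=\kappa/(1-\delta)$. Then

$$\Phi(\kappa')-\varepsilon=(\kappa'-\kappa)\int\frac{\eta^2\,dm}{(\eta+\kappa)(\eta+\kappa')}\ge\delta\kappa D.\tag{19}$$

We show that a design with at most $n$ points falls below $\Phi(\kappa')$ by at most $c\delta_0\kappa D$. There are three losses to control.

**The term $\Delta$.** Appendix A proves that

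$$\int L^2\min(1,\Delta/V)\,dm\le c\delta_0D.\tag{20}$$

**The difference between $\Theta$ and $\varepsilon$.** Let $N(m)=\int_0^mL$. Since $\kappa L\le\eta$, we have $\varepsilon-\Theta(m)\le\kappa N(m)$.

Define $m_2$ by $N(m_2)=m_1$, which is possible because $N(\infty)=m_1/(2h)$. The Cauchy–Schwarz inequality gives $m_2\ge m_1^2/D$. For $m\ge m_2$, Equation 7 gives $N(m)\le m_1+m_1\log(m/m_2)$, and so

$$L(m)\le\frac{m_1}m\le\frac D{m_1}\,e^{1-N(m)/m_1}.\tag{21}$$

Using $dN=L\,dm$ above $m_2$, we find $\int L^2N\,dm\le m_1D+2m_1D$. Hence

$$\int L^2\,\frac{\kappa N}V\,dm\le6hD.\tag{22}$$

**The far tail.** Now define $M$ by $\kappa N(M)=\varepsilon/4$, so that $N(M)/m_1=1/(8h)\ge3$. Equation 7 gives $D\le2m_1$, and then (21) gives $L(M)<1/2$. It follows that $M>m_0$, $\Theta(M)\le2\varepsilon$ and $\eta(M)\le2\kappa L(M)$. By (14),

$$\int_M^\infty L_X\le n\min(1,2\varepsilon/\sigma^2)\le3n\varepsilon/V\le3\varepsilon/\kappa.$$

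Combining this with (21),

$$\int_M^\infty\eta L_X\le6\varepsilon L(M)\le\frac{3\kappa D}h\,e^{1-1/(8h)}\le ch\kappa D.\tag{23}$$

**Adding the losses.** For $m\le M$ put $\vartheta=\min\{1,(\kappa N+\Delta)/V\}$. Equation 18 gives $\kappa_n\ge\kappa'(1-\vartheta)$ and $\kappa'\vartheta\le\kappa'/4+\eta$. The second inequality implies

$$\eta+\kappa'(1-\vartheta)\ge\max(\eta,3\kappa'/4)\ge(\eta+\kappa)/3.$$

Therefore

$$\phi(\eta,\kappa')-\phi(\eta,\kappa_n)\le\frac{\eta^2\kappa'\vartheta}{(\eta+\kappa')(\eta+\kappa'(1-\vartheta))}\le6\kappa\vartheta L^2.$$

In (14) we use Theorem 1 below $M$, and $\eta\ge\phi(\eta,\kappa')$ above $M$. With (19), (20), (22) and (23), this gives

$$\mathcal E(X)\ge\Phi(\kappa')-6\kappa\int_0^M\vartheta L^2-\int_M^\infty\eta L_X\ge\varepsilon+(\delta-c\delta_0)\kappa D.$$

Choose $\delta=2c\delta_0$. If this exceeds $1/2$, or if $h>1/24$, the following statement holds trivially after enlarging its constant.

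**Theorem 3.** *For every covariance function of the form (2), every $d$, $\lambda$, $\sigma^2\ge0$ and $\varepsilon\in(0,1)$, and every decay bound $h$,*

$$n_{\rm opt}\ge\left(1-c\min\left\{h^{1/5},\ h\log(e/b)\right\}\right)n_*.$$

### 6.3 Random against optimal designs

Combining Theorem 3 with (11) and the decay bounds of Section 3 gives the comparison with random sampling.

**Corollary 4.** *For every covariance function of the form (2), every $\sigma^2\ge0$ and $\varepsilon\in(0,1)$,*

$$\liminf_{\lambda\to0}\frac{n_{\rm opt}}{n_{\rm ran}}\ge1-c\left(\frac{\log(e/\varepsilon)}d\right)^{1/10}.$$

*For a Matérn function the right side may be replaced by $1-c(\nu/d)^{1/5}$, whatever the value of $\varepsilon$.*

The constant is absolute, so the covariance function and the noise level may vary arbitrarily with $d$. The second statement also applies in a fixed dimension as $\nu\to0$.

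### 6.4 Function values against linear measurements

Define $m_\varepsilon$ by $\Theta(m_\varepsilon)=\varepsilon$. Measure the Fourier coefficients whose frequencies $\xi+q$ lie in a ball of volume $(1+\delta)m_\varepsilon$. Averaged over $\xi$, the unmeasured variance is at most $\Theta((1+\delta)m_\varepsilon)+\|S*F-S\|_1$. Projections onto eigenfunctions do at least as well, so $\limsup_{\lambda\to0}n_{\rm lin}/m_\varepsilon\le1$.

The definition of $m_\varepsilon$ is equivalent to $\kappa\int_0^{m_\varepsilon}L=\int_{m_\varepsilon}^\infty\eta L$. If $m_\varepsilon\ge m_0$, this and (7) imply

$$m_\varepsilon L(m_\varepsilon)\le2\int_0^\infty\min\{L(m_\varepsilon),m_1/m\}^2\,dm=4m_1L(m_\varepsilon).$$

Otherwise $m_\varepsilon<m_0\le m_1$. In both cases $m_\varepsilon\le8hn_*$, and Theorem 2 with (4) gives the next result.

**Corollary 5.** *For every covariance function of the form (2), every $\sigma^2\ge0$ and every $\varepsilon$ with $\log(e/\varepsilon)\le d$,*

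$$\liminf_{\lambda\to0}n_{\rm opt}/n_{\rm lin}\ge c\sqrt{d/\log(e/\varepsilon)}.$$

For Matérn functions we can identify the ratio. Put $\alpha=2\nu/d$, fix $\lambda$, and let $\sigma^2=0$. Then $\eta(m)\sim Am^{-1-\alpha}$ for some $A>0$. By Widom (1963), the eigenvalues on $Q$ satisfy $\eta_k\sim Ak^{-1-\alpha}$ with the same $A$. As $k\to0$ it follows that

$$\tilde\Phi(k)\sim\Phi(k)\sim I_\alpha\,k\,(A/k)^{1/(1+\alpha)},$$

where

$$I_\alpha=\int_0^\infty\frac{du}{1+u^{1+\alpha}}=\frac1\alpha\,\frac\theta{\sin\theta},\qquad\theta=\frac{\pi\alpha}{1+\alpha}.$$

As $\varepsilon\to0$ we therefore have $n_*\sim I_\alpha(AI_\alpha/\varepsilon)^{1/\alpha}$ and $n_{\rm lin}\sim(A/(\alpha\varepsilon))^{1/\alpha}$. The same change of variable in $D$ gives $b\to\alpha/(1+\alpha)$. For the lower bound we apply Theorem 3 with $h=\alpha$. For the upper bound we apply (8) with $k=(1-\delta)\kappa$, and let $\delta\to0$ last.

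**Corollary 6.** *For a noise-free Matérn process with $\alpha=2\nu/d\le1/2$ and any fixed lengthscale,*

$$\left(1-c\alpha\log\frac1\alpha\right)R_\alpha\le\liminf_{\varepsilon\to0}\frac{n_{\rm opt}}{n_{\rm lin}}\le\limsup_{\varepsilon\to0}\frac{n_{\rm opt}}{n_{\rm lin}}\le R_\alpha,$$

*where*

$$R_\alpha=\frac1\alpha\left(\frac\theta{\sin\theta}\right)^{1+1/\alpha}=\frac d{2\nu}\,(1+O(\alpha)).$$

At zero noise Plaskota's bound reduces to $n_{\rm opt}\ge n_{\rm lin}$. Corollary 6 confirms the doubt of Williams and Vivarelli about its tightness, and shows that the missing factor is asymptotically $d/(2\nu)$.

## 7 Discussion

For mixtures of squared exponentials, Equation 5 bounds the sample size of every design from below, up to an absolute constant. When the spectral tail decays slowly the constant approaches one, and in the limit of short lengthscale random inputs attain the bound. The mechanism is that high frequencies can be written as diffusions of lower ones. By (15), no arrangement of the inputs can then prevent them from acting as noise.

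The analysis has several limitations. The lower bounds hold for every lengthscale, but the comparison with random designs takes $\lambda\to0$ at fixed $d$. We do not estimate how small $\lambda$ must be, and in high dimension this regime involves very large samples. We have not optimised the constants, and we do not claim that the exponents in Corollary 4 are best possible.

When no small decay bound exists, as for a squared exponential with $\varepsilon$ exponentially small in $d$, we determine $n_{\rm opt}$ only within the factor of Theorem 2. The decomposition (16) also uses isotropy. Products of one-dimensional Matérn functions and non-uniform test densities are not covered.

## Appendix A: The estimate of $\Delta$

We prove (20) for $h\le1/24$ and $n\le V/\kappa$. Fix $m$ and its radius $r$, and put $\Lambda(s)=d\log(1+ds/r^2)$.

**The density $f_s$.** The formula $p_s=\int|\hat U_r(x)|^2e^{-2\pi^2s|x|^2}dx$ shows that $p_s$ decreases in $s$. If $|\omega|=R\ge r$ and $|\omega'|=r$, then

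$$|\omega-\omega'|^2=(R-r)^2+\frac Rr\left|\frac rR\omega-\omega'\right|^2.$$

Writing $m'$ for the volume corresponding to $R$, we obtain

$$f_s(\omega)=\left(\frac rR\right)^{d/2}e^{-(R-r)^2/(2s)}\,p_{sr/R}\ge\sqrt{\frac m{m'}}\;e^{-(R-r)^2/(2s)}\,p_s.\tag{24}$$

Let $x=ds/r^2$. The Cauchy–Schwarz inequality gives $(\sqrt{1+x}-1)^2\le\frac x4\log(1+x)$. Hence $(R-r)^2/(2s)\le\Lambda/8$ for $m\le m'\le me^{\Lambda/2}$. Integrating (24) over this range gives $1\ge4mp_s\sinh(\Lambda/8)$, and so

$$mp_s\le e^{-\Lambda(s)/8}\qquad\text{if }\Lambda(s)\ge8.\tag{25}$$

**The mass of short times.** Let $t\ge1$, and now put $x=e^{t/d}-1\ge1/d$. Suppose that $\Lambda(s)\le t$, draw $\omega$ from $f_s$, and set $W=|\omega|^2/r^2-1$.

Then $\mathbb P(W>0)\ge1/2$ and $\mathbb EW\le x$, while $\mathrm{Var}\,W\le4x/d+2x^2/d\le6x^2$. Chebyshev's inequality gives $\mathbb P(0<W\le6x)\ge1/4$. Since $(1+6x)^{d/2}\le e^{3t}$, the density $f_s$ puts mass at least $1/4$ on the volumes between $m$ and $me^{3t}$. By (16) and (3),

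$$w_m\{s:\Lambda(s)\le t\}\le4\int_m^{me^{3t}}\eta\le12ht\,\Theta_\varepsilon(m).\tag{26}$$

We shall use two further facts. Since $0\le L\le1$, every non-increasing $g\ge0$ satisfies $\int L^2g\le\int_0^Dg$. Also, (6) and (7) give $\Theta_\varepsilon(m)\le2\varepsilon(4D/m)^h$ for $m\le D$.

**The bound $h\log(e/b)$.** Put $t_0=8+8\log_+(n/m)$. By (25), $\min(1,np_s)\le\min(1,e^{(t_0-\Lambda)/8})$. Then (26) gives

$$\Delta(m)\le\int_{t_0}^\infty w_m\{\Lambda\le t\}\,\tfrac18e^{(t_0-t)/8}\,dt\le12h\,\Theta_\varepsilon(m)\,(t_0+8).$$

The right side is non-increasing in $m$, so

$$\int L^2\Delta\,dm\le ch\varepsilon D\left(1+\log_+\frac nD\right).$$

Finally, $n/D\le V/(\varepsilon b)$ and $\varepsilon(1+\log(V/\varepsilon))\le V$. Thus $\int L^2\Delta/V\le chD\log(e/b)$.

**The bound $h^{1/5}$.** Let $\ell\ge1$ and $s_0=r^2(e^{\ell/d}-1)^2$. Then $\Lambda(s_0)\le4\ell^2$. For $\ell\le d$ this follows from $e^{\ell/d}-1\le2\ell/d$, and for $\ell>d$ from $\Lambda(s_0)\le d\log d+2\ell$. Put

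$$\zeta(m)=\min\left\{1,\ \frac1\kappa\int_{s>s_0}p_s\,w_m(ds)\right\}.$$

By (26) and $n/V\le1/\kappa$,

$$\min(1,\Delta/V)\le48h\ell^2\,\Theta_\varepsilon/V+\zeta.$$

For $m\le m'\le me^\ell$, Equations 16 and 24 give $\eta(m')\ge\kappa\zeta(m)\sqrt{m/(em')}$. Since $L\ge\frac12\min(1,\eta/\kappa)$, integration over this range yields $D\ge m\ell\,\zeta(m)^2/(4e)$. Therefore

$$\int L^2\zeta\,dm\le\int_0^D\sqrt{\frac{4eD}{\ell m}}\,dm\le cD\ell^{-1/2}.$$

The left side of (20) is thus at most $cD(h\ell^2+\ell^{-1/2})$. Taking $\ell=h^{-2/5}$ completes the proof.

## Appendix B: The decay bound for scale mixtures

Let $\beta=\sqrt{\log(e/\varepsilon)}$, with $1\le\beta\le\sqrt d$. We show that

$$m\eta(m)\le\frac{21\beta}{\sqrt d}\left(\Theta(m)+\varepsilon\right),$$

which implies (4). This inequality is preserved by mixing and by rescaling, so it suffices to treat $S=\gamma_1$.

Let $g$ be the density of the radius $|\omega|$, and put $\bar r=\sqrt{d-1}$. Then

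$$m\eta(m)=\frac{r\,g(r)}d,\qquad(\log g)'(r)=-(r-\bar r)\left(1+\frac{\bar r}r\right).$$

If $r\le\bar r+2\beta$, then $(\log g)'\ge-6\beta$ on $[r,r+1/\beta]$, and hence $\Theta\ge g(r)/(7\beta)$. Since $r\le3\sqrt d$, we get $m\eta\le21\beta\,\Theta/\sqrt d$.

For $u\ge0$ we have $g(\bar r)e^{-u^2}\le g(\bar r+u)\le g(\bar r)e^{-u^2/2}$. The first inequality gives $g(\bar r)\le2/\sqrt\pi$. If $r=\bar r+u$ with $u\ge2\beta$, the second gives

$$r\,g(r)\le\frac2{\sqrt\pi}(\sqrt d+2\beta)\,e^{-2\beta^2}\le\sqrt d\,\varepsilon.$$

Thus $m\eta\le\varepsilon/\sqrt d$ in this case, and the inequality follows.
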